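# A short convergence proof for line search SQP with a flexible penalty function

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the global convergence theorem of Curtis and Nocedal for sequential quadratic programming with a flexible penalty function. The algorithm and the hypotheses are theirs: the problem is smooth and equality constrained, the functions and their first two derivatives are bounded on a convex set containing the iterates, the Jacobians have uniformly full row rank, and the Hessian approximations are bounded and uniformly positive definite on the null spaces of the Jacobians. The proof treats all steps alike. It obtains feasibility and stationarity together by adding the squared optimality residual to a multiple of the penalty function, and it needs the step-lengths only to have an infinite sum.

*Keywords:* constrained optimization; sequential quadratic programming; penalty functions; global convergence; Lyapunov function.

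## 1. Introduction

In this paper, we revisit the convergence theory of a line search sequential quadratic programming (SQP) method for the problem

$$\min_{x\in\mathbb{R}^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1.1}$$

in which $f\colon\mathbb{R}^n\to\mathbb{R}$ and $c\colon\mathbb{R}^n\to\mathbb{R}^t$ are smooth, meaning at least twice continuously differentiable. The method, due to Curtis & Nocedal (2008), accepts a step that sufficiently reduces an exact penalty function for some value of the penalty parameter in an interval. Their Theorem 3.11 states that, under the boundedness, rank and curvature conditions of Assumption 3.2 below, the first-order optimality residual of the primal–dual iterates tends to zero. Our purpose is to prove this theorem more simply.

The use of exact penalty functions to globalize SQP goes back to Han (1977) and Powell (1978). The analysis of Curtis & Nocedal, modelled on that of Byrd *et al.* (2008), divides the iterations into two classes according to the relative sizes of the tangential and normal components of the step, and defines a progress measure separately on each class. It reaches the theorem through seven lemmas and a corollary, and quotes a uniform bound on the inverse of the primal–dual matrix. The same division appears in the analysis by Berahas *et al.* (2021) of methods with a single penalty parameter. Other related work, such as Gill & Robinson (2013) on a flexible line search for stabilized SQP and Smee & Roosta (2026) on inexact Newton steps, concerns different algorithms. We know of no earlier simplification of the proof of the theorem itself.

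Two observations shorten the argument. First, the step differs from a null-space vector by $O(\|c(x)\|)$, and every estimate that we need tolerates an error of this size. One calculation therefore gives both sufficient descent and a bound on the penalty parameters. It needs no classes of iterations, no cases according to the sign of the curvature and no bound on the inverse of the primal–dual matrix.

Second, each residual is a convex combination of the previous residual and a vector of the order of the search direction. Any growth in its squared norm is thus paid for by a decrease of the penalty function. The resulting inequality replaces the separate limits for the steps, the constraints and the gradient of the Lagrangian. It also removes the need for a uniform lower bound on the step-lengths.

Several ingredients are borrowed. From Curtis & Nocedal we retain the splitting of the step, inequality (3.10), the averaging bound on the multipliers, the counting argument of Lemma 3.4 and the usual Taylor estimate for backtracking. Our recursion (3.12) sharpens one that they derive for the first block of the residual. Adding a squared stationarity residual to a merit function is an idea of Di Pillo & Grippo (1979), and Ghadimi *et al.* (2020) control the error of a moving average in a similar way. Arguing that summable steps would confine the iterates is familiar from trust region theory; e.g. see Moré (1983). Our last step is a deterministic instance of the argument of Robbins & Siegmund (1971), which Curtis *et al.* (2023) apply to stochastic SQP. The contribution here is the way these ideas are combined. No result from these papers is used without proof.

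## 2. Flexible penalty functions

Fix an arbitrary norm $\|\cdot\|$ on $\mathbb{R}^t$ and let

$$\phi_\pi(x)\triangleq f(x)+\pi\|c(x)\|. \tag{2.1}$$

A flexible penalty function is the family of these functions for $\pi\in[\pi^l,\pi^u]$, where $0<\pi^l\leqslant\pi^u$. A trial point is accepted as soon as one member of the family decreases enough. The upper end $\pi^u$ is raised when this is needed to secure sufficient descent along the search direction. The lower end $\pi^l$ is raised after a step that $\phi_{\pi^l}$ alone would have rejected.

*Notation.* A subscript $k$ indicates evaluation at the $k$th iterate, and $|\cdot|$ is the Euclidean norm. We write $a=O(b)$ if $|a|\leqslant\gamma b$ for a constant $\gamma$ that depends neither on the iteration nor on the trial step-length.

## 3. The line search SQP framework

Let $g$ be the gradient of $f$ and $A$ the Jacobian of $c$. With $\mathcal{L}(x,\lambda)\triangleq f(x)+\lambda^{\mathrm T}c(x)$, the optimality residual at $(x_k,\lambda_k)$ is

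$$r_k\triangleq\nabla\mathcal{L}(x_k,\lambda_k)=\begin{bmatrix}g_k+A_k^{\mathrm T}\lambda_k\\ c_k\end{bmatrix}. \tag{3.1}$$

Given a symmetric matrix $W_k$, the SQP step $(d_k,\delta_k)$ solves

$$W_kd_k+A_k^{\mathrm T}(\lambda_k+\delta_k)=-g_k,\qquad A_kd_k=-c_k. \tag{3.2}$$

Define

$$w_k\triangleq\max\{d_k^{\mathrm T}W_kd_k,0\},\qquad \chi_k\triangleq\frac{g_k^{\mathrm T}d_k+\frac12w_k}{(1-\sigma)\|c_k\|}, \tag{3.3}$$

with $\chi_k\triangleq0$ if $c_k=0$. The upper parameter and an intermediate parameter are

$$\pi_k^u\leftarrow\begin{cases}\pi_{k-1}^u&\text{if }\pi_{k-1}^u\geqslant\chi_k,\\ \chi_k+\varepsilon&\text{otherwise,}\end{cases}\qquad \pi_k^m\leftarrow\max\{\pi_k^l,\chi_k\}. \tag{3.4}$$

The Armijo condition for a step-length $\alpha$ and a parameter $\pi$ is

$$\phi_\pi(x_k+\alpha d_k)\leqslant\phi_\pi(x_k)-\eta\alpha\Delta_k,\qquad\text{where }\Delta_k\triangleq\pi_k^m\|c_k\|-g_k^{\mathrm T}d_k. \tag{3.5}$$

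When the lower parameter has to be raised, the rule is

$$\pi_{k+1}^l\leftarrow\min\bigl\{\pi_k^u,\ \pi_k^l+\max\{0.1(\nu_k-\pi_k^l),\varepsilon^l\}\bigr\},\qquad \nu_k\triangleq\frac{f_{k+1}-f_k}{\|c_k\|-\|c_{k+1}\|}. \tag{3.6}$$

**Algorithm 3.1** (Curtis & Nocedal, 2008). Choose $x_0$, $\lambda_0$, $0<\pi_0^l\leqslant\pi_{-1}^u$, $\varepsilon,\varepsilon^l>0$ and $\eta,\sigma\in(0,1)$. For $k=0,1,2,\ldots$:

1. Choose $W_k$, solve (3.2) and apply (3.4).
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\ldots\}$ that satisfies (3.5) for some $\pi\in[\pi_k^l,\pi_k^u]$.
3. Put $x_{k+1}\leftarrow x_k+\alpha_kd_k$ and $\lambda_{k+1}\leftarrow\lambda_k+\alpha_k\delta_k$.
4. If $\alpha_k$ satisfies (3.5) with $\pi=\pi_k^l$, keep $\pi_{k+1}^l\leftarrow\pi_k^l$. Otherwise apply (3.6).

In the original notation, $\Delta_k=-D\phi_{\pi_k^m}(d_k)$. When $c_k=0$, our convention for $\chi_k$ leaves $\pi^u$ unchanged, as in the original, and the value of $\pi_k^m$ has no effect on the iterates. We omit the stopping test because the theorem concerns infinite runs.

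By induction, $\{\pi_k^l\}$ and $\{\pi_k^u\}$ are nondecreasing and

$$0<\pi_0^l\leqslant\pi_k^l\leqslant\pi_k^m\leqslant\pi_k^u. \tag{3.7}$$

Rule (3.6) is applied only when (3.5) fails at $\pi_k^l$ and holds at a larger parameter. This forces $\|c_{k+1}\|<\|c_k\|$, so $\nu_k$ is defined. Its value will play no role.

### 3.1 *Global analysis*

Throughout this subsection we work under the hypotheses of Curtis & Nocedal.

**Assumption 3.2.** The iterates $x_k$ lie in a convex set $\Omega$, and:

(a) $f$, $c$ and their derivatives of orders one and two are bounded on $\Omega$;

(b) each $A_k$ has rank $t$, with singular values bounded away from zero uniformly in $k$;

(c) the matrices $W_k$ are uniformly bounded;

(d) for some $\mu>0$ and all $k$, $A_ku=0$ implies $u^{\mathrm T}W_ku\geqslant\mu|u|^2$.

The original places the pairs $(x_k,\lambda_k)$ in a convex set, whose projection onto $\mathbb{R}^n$ is our $\Omega$. The iterates are not assumed to be bounded. The system (3.2) has a unique solution, since in the homogeneous system (d) forces the primal part to vanish, and (b) then does the same for the dual part.

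Our first lemma contains everything we need to know about the step.

**Lemma 3.3.** *The sequences $\{d_k\}$, $\{\lambda_k\}$ and $\{\pi_k^u\}$ are bounded, and there is $\gamma_1>0$ such that $|d_k|^2\leqslant\gamma_1\Delta_k$ for all $k$.*

*Proof.* We suppress the index $k$. Put $v\triangleq-A^{\mathrm T}(AA^{\mathrm T})^{-1}c$ and $u\triangleq d-v$, so that $Au=0$. By (b), $v=O(\|c\|)$, and so $v$ is bounded by (a). Multiplying the first equation of (3.2) by $u^{\mathrm T}$ and using (d), we find

$$\mu|u|^2\leqslant q\triangleq u^{\mathrm T}Wu=-u^{\mathrm T}(g+Wv). \tag{3.8}$$

Thus $|u|\leqslant|g+Wv|/\mu$, so $u$ and $d$ are bounded. By (3.2) and (b), $\lambda+\delta$ is bounded as well. Since $\lambda_{k+1}$ is a convex combination of $\lambda_k$ and $\lambda_k+\delta_k$, the multipliers stay in any ball that contains $\lambda_0$ and all the vectors $\lambda_k+\delta_k$.

Now substitute $d=u+v$ into $g^{\mathrm T}d$, $d^{\mathrm T}Wd$ and $|d|^2$. As $g$, $W$, $u$ and $v$ are bounded, every term containing $v$ is $O(\|c\|)$. With (3.8), this gives

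$$g^{\mathrm T}d=-q+O(\|c\|),\qquad w=q+O(\|c\|),\qquad |d|^2=|u|^2+O(\|c\|). \tag{3.9}$$

For the middle relation we used $|w-q|\leqslant|d^{\mathrm T}Wd-q|$, which holds because $q\geqslant0$.

The first two relations give $g^{\mathrm T}d+\frac12w\leqslant g^{\mathrm T}d+w=O(\|c\|)$. Hence $\{\chi_k\}$ is bounded above, and (3.4) yields $\pi_k^u\leqslant\max\{\pi_{-1}^u,\ \sup_j\chi_j+\varepsilon\}$.

The last two relations and (3.8) give $|d|^2=O(w+\|c\|)$. It therefore remains to check that

$$\Delta\geqslant\tfrac12w+\sigma\pi_0^l\|c\|. \tag{3.10}$$

If $c\neq0$, then $\pi^m\geqslant\chi$ rearranges to $\Delta\geqslant\frac12w+\sigma\pi^m\|c\|$, and (3.7) applies. If $c=0$, then (3.9) gives $\Delta=q=w\geqslant0$. □

We next show that one penalty function eventually accepts every step taken.

**Lemma 3.4.** *There are $\pi^*>0$ and $k^*$ such that*

$$\phi_{\pi^*}(x_k)-\phi_{\pi^*}(x_{k+1})\geqslant\eta\alpha_k\Delta_k\geqslant0\qquad\text{for all }k\geqslant k^*.$$

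*Proof.* The parameter $\pi^u$ is bounded and each change raises it by at least $\varepsilon$, so it is eventually constant. From then on, each use of (3.6) either raises $\pi^l$ by at least $\varepsilon^l$ or makes it equal to $\pi^u$. The former can happen only finitely often. After the latter, the interval is a single point and (3.6) is never used again. So for all large $k$, $\pi_k^l$ has a fixed value $\pi^*$ with which $\alpha_k$ satisfies (3.5). Finally, $\Delta_k\geqslant0$ by Lemma 3.3. □

The following property of the step-lengths will be enough.

**Lemma 3.5.** $\sum_k\alpha_k=\infty$.

*Proof.* Suppose that the sum is finite. Since $\{d_k\}$ is bounded, so is $\{x_k\}$, and all segments $[x_k,x_k+d_k]$ lie in one closed ball. The second derivatives of $f$ and $c$ are bounded on this ball by continuity. Taylor's theorem, the identity $c_k+\alpha A_kd_k=(1-\alpha)c_k$ and the boundedness of $\pi_k^m\leqslant\pi_k^u$ give, for $\alpha\in(0,1]$,

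$$\phi_{\pi_k^m}(x_k+\alpha d_k)-\phi_{\pi_k^m}(x_k)=-\alpha\Delta_k+O(\alpha^2|d_k|^2)\leqslant-(1-\gamma_2\alpha)\alpha\Delta_k, \tag{3.11}$$

where the constant $\gamma_2>0$ exists by Lemma 3.3. As $\pi_k^m\in[\pi_k^l,\pi_k^u]$, any trial value $\alpha\leqslant(1-\eta)/\gamma_2$ is accepted. Hence $\alpha_k\geqslant\min\{1,(1-\eta)/(2\gamma_2)\}$ for all $k$, a contradiction. □

Applied on a single segment $[x_k,x_k+d_k]$, the expansion (3.11) also shows that each line search ends after finitely many trials.

We can now prove Theorem 3.11 of Curtis & Nocedal (2008).

**Theorem 3.6.** *Under Assumption 3.2, the iterates of Algorithm 3.1 satisfy*

$$\lim_{k\to\infty}\begin{bmatrix}g_k+A_k^{\mathrm T}\lambda_k\\ c_k\end{bmatrix}=0.$$

*Proof.* By (3.2),

$$\nabla\mathcal{L}(x_k,\lambda_{k+1})=(1-\alpha_k)r_k-\alpha_k\begin{bmatrix}W_kd_k\\ A_kd_k\end{bmatrix}.$$

The multipliers are bounded and $[x_k,x_{k+1}]\subset\Omega$. So, by (a), replacing $x_k$ with $x_{k+1}$ changes the left-hand side by $O(\alpha_k|d_k|)$. Since $W_k$ and $A_k$ are bounded, it follows that

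$$r_{k+1}=(1-\alpha_k)r_k+\alpha_ke_k\qquad\text{with }e_k=O(|d_k|). \tag{3.12}$$

By Lemma 3.3, $|e_k|^2\leqslant\gamma_3\eta\Delta_k$ for some constant $\gamma_3>0$. The convexity of $|\cdot|^2$ and Lemma 3.4 then give, for $k\geqslant k^*$,

$$|r_{k+1}|^2\leqslant(1-\alpha_k)|r_k|^2+\gamma_3\bigl(\phi_{\pi^*}(x_k)-\phi_{\pi^*}(x_{k+1})\bigr).$$

In terms of $V_k\triangleq|r_k|^2+\gamma_3\phi_{\pi^*}(x_k)$, this reads

$$V_{k+1}\leqslant V_k-\alpha_k|r_k|^2. \tag{3.13}$$

Both $V_k$ and $\phi_{\pi^*}(x_k)$ are nonincreasing for $k\geqslant k^*$ and bounded below by (a). They therefore converge, and so does $|r_k|^2=V_k-\gamma_3\phi_{\pi^*}(x_k)$. Summing (3.13) gives $\sum_k\alpha_k|r_k|^2<\infty$, so by Lemma 3.5 the limit of $|r_k|^2$ is zero. □

## 4. An example

This section is not needed for the proof. It explains the form of Lemma 3.5.

Lemma 3.10 of Curtis & Nocedal asserts that $\inf_k\alpha_k>0$. Its proof applies a uniform Taylor bound at rejected trial points, and so tacitly takes these points to lie in $\Omega$. Berahas *et al.* (2021) make this natural requirement explicit. Theorem 3.6 does not need it, but the lower bound on $\alpha_k$ can fail without it.

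Write $x=(a,b,z)$ and take

$$f(x)=\exp(-a),\qquad c(x)=z,\qquad \eta=\tfrac12,\qquad \Omega=\{(a,b,0):a\geqslant0,\ b\geqslant\exp(-a)\}.$$

Choose $\beta_k\in\{1,\frac12,\frac14,\ldots\}$ with $\beta_k\to0$ and $\sum_k\beta_k=\infty$. Let $a_0=0$ and $a_{k+1}=a_k+\beta_k\exp(-a_k)$, so that $a_k\to\infty$. Put $x_k=(a_k,\exp(-a_k),0)$, and let $s_k\in(-1,0)$ be the slope of the chord from $x_k$ to $x_{k+1}$ in the $(a,b)$-plane. Define $W_k$ by

$$p^{\mathrm T}W_kp=p_1^2+(p_2-s_kp_1)^2+p_3^2.$$

These data satisfy Assumption 3.2. System (3.2) gives $d_k=\exp(-a_k)(1,s_k,0)$, so $x_{k+1}=x_k+\beta_kd_k$ and $\Delta_k=\exp(-2a_k)$. The step-length $\beta_k$ satisfies (3.5) because $1-\exp(-h)\geqslant h/2$ for $h\in[0,1]$.

The trial points with $\alpha>\beta_k$ lie on the extension of the chord. By strict convexity of the exponential, they are outside the closed set $\Omega$. Every bounded set contains only finitely many of them. For each such point, add to $f$ a smooth non-negative bump that equals 1 there and is supported in a closed ball of radius at most 1 disjoint from $\Omega$. The new objective is smooth and is unchanged near $\Omega$. At each of these trial points it exceeds $1\geqslant f_k$, while $c=0$, so they are all rejected. Algorithm 3.1 thus generates $\{x_k\}$ with $\alpha_k=\beta_k\to0$.

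## 5. Final remarks

We have derived the convergence theorem for the flexible penalty SQP method, under its original hypotheses, from the estimates (3.9) and the descent inequality (3.13). The argument gives slightly more when the iterates are bounded, or when $\Omega$ contains the points $x_k+d_k$. In either case (3.11) holds with a uniform constant, so $\inf_k\alpha_k>0$ and (3.13) yields $\sum_k|r_k|^2<\infty$.

Little of the update (3.6) was used. The proof applies unchanged to any rule that, in its place, selects $\pi_{k+1}^l$ between $\min\{\pi_k^u,\pi_k^l+\varepsilon^l\}$ and $\pi_k^u$.

## References

BERAHAS, A. S., CURTIS, F. E., ROBINSON, D. P. & ZHOU, B. (2021) Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. *SIAM J. Optim.*, **31**, 1352–1379.

BYRD, R. H., CURTIS, F. E. & NOCEDAL, J. (2008) An inexact SQP method for equality constrained optimization. *SIAM J. Optim.*, **19**, 351–369.

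CURTIS, F. E., JIANG, X. & WANG, Q. (2023) Almost-sure convergence of iterates and multipliers in stochastic sequential quadratic optimization. arXiv:2308.03687.

CURTIS, F. E. & NOCEDAL, J. (2008) Flexible penalty functions for nonlinear constrained optimization. *IMA J. Numer. Anal.*, **28**, 749–769.

DI PILLO, G. & GRIPPO, L. (1979) A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, **17**, 618–628.

GHADIMI, S., RUSZCZYŃSKI, A. & WANG, M. (2020) A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.*, **30**, 960–979.

GILL, P. E. & ROBINSON, D. P. (2013) A globally convergent stabilized SQP method. *SIAM J. Optim.*, **23**, 1983–2010.

HAN, S. P. (1977) A globally convergent method for nonlinear programming. *J. Optim. Theory Appl.*, **22**, 297–309.

MORÉ, J. J. (1983) Recent developments in algorithms and software for trust region methods. *Mathematical Programming: The State of the Art* (A. Bachem, M. Grötschel & B. Korte eds). Berlin: Springer, pp. 258–287.

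POWELL, M. J. D. (1978) A fast algorithm for nonlinearly constrained optimization calculations. *Numerical Analysis, Dundee 1977* (G. A. Watson ed.). Lecture Notes in Mathematics, vol. 630. Berlin: Springer, pp. 144–157.

ROBBINS, H. & SIEGMUND, D. (1971) A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics* (J. S. Rustagi ed.). New York: Academic Press, pp. 233–257.

SMEE, O. & ROOSTA, F. (2026) Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683.
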